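# WEAK COUPLING BY A CHANGE OF UNITS: A SHORT CONVERGENCE PROOF FOR OPR-BROS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OPR-BROS is a sketched single-loop method for stochastic bilevel optimization. Its convergence proof, like those of MA-SOBA and BROS, estimates three tracking errors separately and then balances them against one another. We give a proof with one tracking error. Rescaling the upper objective and the upper variable maps runs of the algorithm to runs of the algorithm, and it makes every admissible problem weakly coupled. For a weakly coupled problem, a single inequality shows that the stacked state is attracted to its target and that the target is 1-Lipschitz. Expanding one square then completes the argument. We recover the main theorem of the OPR-BROS paper under the same assumptions, with the same dependence on the horizon, stepsize, and sketch moments.

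## 1 INTRODUCTION

In bilevel learning, an upper variable $x$ determines a training problem and is evaluated through that problem's solution. With $\mathcal Y=\prod_{\ell=1}^L\mathbb R^{m_\ell\times n_\ell}$, the task is

$$\min_{x\in\mathbb R^{d_x}}\ \Phi(x):=f(x,Y^\star(x)),\qquad Y^\star(x):=\arg\min_{Y\in\mathcal Y}g(x,Y). \tag{1}$$

Here $g(x,\cdot)$ is strongly convex, and only noisy derivatives of $f$ and $g$ are available.

**Hypergradients.** Write $H=\nabla^2_{YY}g$ and $J=\nabla^2_{xY}g$. The implicit function theorem, applied to $\nabla_Yg(x,Y^\star(x))=0$, gives $DY^\star=-H^{-1}J^\top$. By the chain rule,

$$\nabla\Phi(x)=\nabla_xf-JZ^\star(x),\qquad Z^\star(x):=H^{-1}\nabla_Yf, \tag{2}$$

with the derivatives of $f$ and $g$ evaluated at $(x,Y^\star(x))$.

**The OPR-BROS theorem as a starting point.** MA-SOBA (Chen et al., 2024) maintains estimates $Y,Z,h$ of $Y^\star,Z^\star,\nabla\Phi$. BROS (Zhang et al., 2026) and OPR-BROS (Anonymous, 2027) run this recursion with randomly sketched derivatives. We call the OPR-BROS paper the *source paper*. Its Theorem 3.1 bounds the mean squared hypergradient over $K$ steps by $C_0/(K\alpha)+C_1\omega^2\alpha$ for stepsizes $\alpha\le\bar\alpha/\omega^2$, where $\omega$ bounds the second moments of the sketches.

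**Limitations of the existing proof.** Three features account for its length.

**L1. Regularity is proved one target at a time.** The maps $Y^\star$, $Z^\star$, and $\nabla\Phi$ are shown to be Lipschitz in succession. Further estimates describe how an error in one state affects the next.

**L2. Each state has its own stochastic analysis.** There are three variance bounds and three moving-target recursions.

**L3. The recursions must be reconciled.** This requires a triangular system for the Lyapunov weights, followed by a stepsize ratio that depends on those weights.

**Key contributions.** We remove these steps as follows.

**C1. One deterministic inequality.** Under weak coupling, inequality (9) replaces all the estimates in **L1**.

**C2. One stochastic recursion.** The state $(Y,Z,h)$ is analyzed as one vector, with one second-moment bound. This addresses **L2**.

**C3. Weak coupling without loss of generality.** The unit of $f$ controls one coupling constant, and the unit of $x$ controls the other. Each is fixed by a single ratio before any iteration is analyzed. This addresses **L3**.

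Appendix A discusses earlier work and identifies the ideas we borrow. The proof invokes no result of the source paper or of any other convergence analysis.

**Notation.** Norms are Euclidean or Frobenius norms on vectors and product spaces, and operator norms on linear maps. The $\sigma$-field $\mathcal F_k$ records everything before the draws of iteration $k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

## 2 OPR-BROS AS A STACKED RECURSION

### 2.1 The Update

At iteration $k$, OPR-BROS draws five blockwise factors $P_q$, $q\in\{g,u,i,o,j\}$, with lifts $Q_q=P_qP_q^\top$. It also draws an oracle tuple $(V,U_y,U_x,\widehat H,\widehat J)$ that estimates $(\nabla_Yg,\nabla_Yf,\nabla_xf,H,J)$ at $(x^k,Y^k)$. We omit the iteration index on these draws.

Differentiating along a factor $P$ and lifting back multiplies the ambient derivative by $PP^\top$. The source theorem gives the three tracking states a common stepsize $\beta=\gamma=\theta$. With $w=(Y,Z,h)$, Algorithm 1 of the source paper therefore reads

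$$x^{k+1}=x^k-\alpha h^k,\qquad w^{k+1}=w^k-\beta G^k, \tag{3}$$

where

$$G^k=\big(Q_gV,\quad Q_o\widehat HQ_iZ^k-Q_uU_y,\quad h^k-U_x+\widehat JQ_jZ^k\big). \tag{4}$$

The algorithm also updates a history basis. That basis affects only the law of future factors, which enters the analysis through Assumption 3.3.

### 2.2 The Mean Field

The noiseless counterpart of (4) is

$$F(x,w):=\big(\nabla_Yg,\quad HZ-\nabla_Yf,\quad h-\nabla_xf+JZ\big), \tag{5}$$

with derivatives evaluated at $(x,Y)$. Define the target and the tracking error by

$$w^\star(x):=\big(Y^\star(x),Z^\star(x),\nabla\Phi(x)\big),\qquad d^k:=w^k-w^\star(x^k).$$

By (2), $F(x,w^\star(x))=0$ for every $x$.

## 3 CONVERGENCE ANALYSIS

We restate the hypotheses of the source paper, give three lemmas, and state the theorem. Appendix B contains the complete proof.

### 3.1 Assumptions

**Assumption 3.1 (Regularity).** Both $f$ and $g$ are $C^2$, and each $g(x,\cdot)$ is $\mu_g$-strongly convex. The maps $\nabla f,\nabla g,\nabla^2g$ have Lipschitz constants $L_{f,1},L_{g,1},L_{g,2}$, and $\|\nabla_Yf(x,Y^\star(x))\|\le L_{f,0}$ for all $x$. These five constants are positive, and $\Phi^\star:=\inf\Phi>-\infty$.

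In particular, $\mu_gI\preceq H\preceq L_{g,1}I$, $\|J\|\le L_{g,1}$, and $\|Z^\star(x)\|\le L_{f,0}/\mu_g$.

**Assumption 3.2 (Oracles).** Let $\mathcal F_k^+$ be generated by $\mathcal F_k$ and the current factors. Given $\mathcal F_k^+$, the gradients $V,U_y,U_x$ are unbiased, with variances at most $\sigma_g^2,\sigma_y^2,\sigma_x^2$. For each square-integrable $\mathcal F_k^+$-measurable $W$, the products $\widehat HW$ and $\widehat JW$ are conditionally unbiased, and

$$\mathbb E[\|\widehat HW\|^2\mid\mathcal F_k^+]\le B_H\|W\|^2,\qquad \mathbb E[\|\widehat JW\|^2\mid\mathcal F_k^+]\le B_J\|W\|^2. \tag{6}$$

The entries of the oracle tuple may depend on one another.

**Assumption 3.3 (Factors and initialization).** Given $\mathcal F_k$, the five factors and the oracle tuple are mutually independent. For a deterministic $\omega\ge1$, denoted $\omega_{\rm OPR}$ in the source paper, every lift satisfies

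$$\mathbb E_kQ_q=I,\qquad \mathbb E_k[Q_q^\top Q_q]\preceq\omega I. \tag{7}$$

The quantities $\mathbb E[\Phi(x^0)-\Phi^\star]$ and $\mathbb E\|d^0\|^2$ have finite bounds that do not depend on the ranks or the horizon.

### 3.2 Weak Coupling and the Stacked Direction

Set $\mu:=\min\{\mu_g,1\}$ and $A:=L_{f,1}+L_{g,2}L_{f,0}/\mu_g$. Call the problem *weakly coupled* if

$$A\le\mu/4\qquad\text{and}\qquad\sup_{x,Y}\|J(x,Y)\|\le\mu/4. \tag{8}$$

The first lemma shows that (8) can always be arranged.

**Lemma 3.1 (Change of units).** *For $a>0$ and $0<b\le1$, let $\tilde f(x,Y)=af(bx,Y)$ and $\tilde g(x,Y)=g(bx,Y)$. Then*

$$(x^k/b,\ Y^k,\ aZ^k,\ ab\,h^k)$$

*is a run of (3) for $(\tilde f,\tilde g)$ with stepsizes $\alpha/(ab^2)$ and $\beta$. This run satisfies Assumptions 3.1–3.3 with the same $\mu_g$ and $\omega$, with $\tilde A=aA$, and with $\|\tilde J\|\le bL_{g,1}$.*

**Lemma 3.2 (Two-point inequality).** *Suppose the problem is weakly coupled. For all $x,x',w$, with $\Delta=w-w^\star(x')$,*

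$$\langle F(x,w),\Delta\rangle\ \ge\ \frac\mu2\,\|\Delta\|\,\big(\|\Delta\|-\|x-x'\|\big). \tag{9}$$

Taking $x'=x$ gives $\langle F(x,w),w-w^\star(x)\rangle\ge\frac\mu2\|w-w^\star(x)\|^2$. Taking $w=w^\star(x)$ makes the left side of (9) vanish, so $w^\star$ is 1-Lipschitz. Its third component $\nabla\Phi$ is therefore 1-Lipschitz too.

**Lemma 3.3 (Direction moments).** *There is $M\ge1$, depending only on the regularity and oracle bounds, such that whenever $\mathbb E\|d^k\|^2<\infty$,*

$$\mathbb E_kG^k=F(x^k,w^k),\qquad \mathbb E_k\|G^k\|^2\le M\omega^2\big(1+\|d^k\|^2\big). \tag{10}$$

### 3.3 Main Convergence Guarantee

The theorem does not assume weak coupling.

**Theorem 3.1 (Stationarity of OPR-BROS).** *Let Assumptions 3.1–3.3 hold, and fix any $\tau\ge320AL_{g,1}^2/\mu^4$. There are $\bar\alpha,C_0,C_1>0$, depending only on $\tau$ and the regularity, oracle, and initialization bounds, with the following property. If $\beta=\gamma=\theta=\tau\alpha$ and $0<\alpha\le\bar\alpha/\omega^2$, then for every $K\ge1$,*

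$$\alpha\sum_{k=0}^{K-1}\mathbb E\big[\|\nabla\Phi(x^k)\|^2+\|d^k\|^2\big]\le C_0+C_1K\omega^2\alpha^2. \tag{11}$$

*In particular, for an independent index $\widehat k$ uniform on $\{0,\dots,K-1\}$,*

$$\mathbb E\|\nabla\Phi(x^{\widehat k})\|^2\le\frac{C_0}{K\alpha}+C_1\omega^2\alpha. \tag{12}$$

Inequality (12) is Theorem 3.1 of the source paper, and (11) is its Lemma 3.2.

*Proof outline (complete proof in Appendix B).* Pass to weakly coupled units and expand one step of $2(\Phi(x^k)-\Phi^\star)+\|d^k\|^2$. Inequality (9) controls both the mean direction and the motion of the target, while (10) controls the noise. Sum over $k$ and return to the original units.

**Corollary 3.1 (Iteration complexity).** *If $K\ge C_0\omega^2/(C_1\bar\alpha^2)$, the stepsize $\alpha=\sqrt{C_0/C_1}/(\omega\sqrt K)$ is admissible, and substitution in (12) gives*

$$\mathbb E\|\nabla\Phi(x^{\widehat k})\|^2\le 2\sqrt{C_0C_1}\,\omega/\sqrt K.$$

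*Thus $\mathcal O(\omega^2\varepsilon^{-2})$ iterations bring this expectation below $\varepsilon$.*

**Unsketched case.** With every $Q_q=I$, the same argument proves the $\mathcal O(K^{-1/2})$ rate of unconstrained MA-SOBA.

## 4 PROOF COMPLEXITY

Table 1 compares the two arguments. It counts only Lemmas B.6–B.11 of the source paper, since that paper's exact sketch-risk identities also serve other results.

**Table 1: Ingredients of the two proofs.**

| Task | Source paper | This paper |
|---|---|---|
| Regularity of the targets | Three successive estimates (B.6) | Substitute $w=w^\star(x)$ in (9) |
| Interaction and contraction of the states | Two mismatch estimates and three contraction estimates (B.6, B.9) | Substitute $x'=x$ in (9) |
| Noise | Three variance bounds (B.7, B.8) | One second-moment bound |
| Moving targets | Three recursions (B.9) | One expanded square |
| Objective decrease | Descent inequality (B.10) | The same inequality |
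| Combining the estimates | Three Lyapunov weights and a ratio computed from them (B.11) | Units $a=\mu/(4A)$ and $b=\mu/(4L_{g,1})$ |

In the original variables, the change of units amounts to a weighted norm. The saving comes from choosing this norm at the outset, so that the separate estimates never have to be derived.

**Size of the constants.** The source theorem does not specify how its constants depend on the condition number, and Appendix B does not optimize them. Appendix C, which is not needed for Theorem 3.1, shows that a different choice of $b$ also recovers the orders implicit in the source proof.

## 5 CONCLUSION

In suitable units, the three tracking states of OPR-BROS form one stochastic approximation sequence with a 1-Lipschitz target. The stationarity theorem and the cumulative tracking bound then follow from a single one-step inequality. The sketches enter only through the mean and second moment in (10).

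# APPENDIX

## A RELATED WORK

**Single-loop bilevel analysis.** The simultaneous update of $x,Y,Z$ is that of SOBA (Dagréou et al., 2022). MA-SOBA adds a moving average of the kind used by Ghadimi et al. (2020). The proofs closest to ours are those of Chen et al. (2024), Zhang et al. (2026), and the source paper, which treat the tracking errors separately. Recent refinements aim at better condition numbers and also retain separate errors: Zhou et al. (2026) use recursions for unsquared norms, and Ying et al. (2026) use a four-part Lyapunov function. Li et al. (2024) combine a linear transformation with the small-gain theorem when both levels are strongly convex.

**Coupled stochastic approximation.** Shen and Chen (2022) treat several coupled sequences whose solution maps are smooth. Huang et al. (2024) remove this smoothness requirement by comparing each sequence with a run whose other variables are frozen. Zeng and Doan (2024) work with one auxiliary variable and two separately analyzed moving averages. They assume strong monotonicity at the root and a Lipschitz solution map. Lemma 3.2 derives both properties for a state that includes the moving average.

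**Borrowed ideas.** Shrinking the off-diagonal part of a triangular matrix by diagonal scaling is classical; see the proof of Lemma 5.6.10 in Horn and Johnson (2013). Lemma 3.1 realizes this device as a symmetry of the bilevel recursion. Applying Hessian differences to the bounded vector $Z^\star$ is standard and appears in Lemma B.6 of the source paper. Ying et al. (2026) also group $H$ and $J$ into one operator. The successive conditioning in Lemma 3.3 follows Lemma B.7 of the source paper. The descent inequality and the use of an objective-plus-error potential are standard.

Our contribution is the reduction to weak coupling, together with the use of (9) for the whole state $(Y,Z,h)$. We know of no earlier proof that proceeds this way.

## B COMPLETE PROOF OF THEOREM 3.1

### B.1 Proof of Lemma 3.1

Keep the factors, and multiply the oracles $V,U_y,U_x,\widehat H,\widehat J$ by $1,a,ab,1,b$, respectively. By the chain rule, the derivatives they estimate acquire the same multipliers. The three blocks of each of $w^k$, $w^\star$, and $G^k$ are then multiplied by $1,a,ab$, so the update of $w$ is preserved. The update of $x$ becomes

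$$\frac{x^{k+1}}b=\frac{x^k}b-\frac{\alpha}{ab^2}\,(ab\,h^k).$$

The linear map $(x,Y)\mapsto(bx,Y)$ has norm at most one and fixes $Y$. Hence $\mu_g,L_{g,1},L_{g,2}$ remain valid constants, while $L_{f,0},L_{f,1}$ can be replaced by $aL_{f,0},aL_{f,1}$. This gives $\tilde A=aA$, and $\tilde J=bJ$ gives the bound on $\tilde J$. Finally, $\tilde\Phi(x)=a\Phi(bx)$, and the oracle and initialization bounds change by factors that depend only on $a$ and $b$. ∎

### B.2 Proof of Lemma 3.2

Write $w^\star(x')=(Y',Z',h')$ and $\delta=\|x-x'\|$. Consider the function of $(x,Y)$

$$R:=\big(HZ'-\nabla_Yf,\ \ JZ'-\nabla_xf\big).$$

Up to the order of its blocks, $R$ equals $\nabla^2g\,(0,Z')-\nabla f$. It is therefore Lipschitz with constant $L_{g,2}\|Z'\|+L_{f,1}\le A$. Subtracting $F(x',w^\star(x'))=0$ from $F(x,w)$ gives

$$\begin{aligned}
F(x,w)={}&\big(\nabla_Yg(x,Y)-\nabla_Yg(x,Y'),\ \ H(x,Y)(Z-Z'),\ \ h-h'\big)\\
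&+\big(\nabla_Yg(x,Y')-\nabla_Yg(x',Y'),\ \ 0,\ \ J(x,Y)(Z-Z')\big)\\
&+\big(0,\ \ R(x,Y)-R(x',Y')\big).
\end{aligned} \tag{13}$$

By strong convexity and $\mu\le1$, the first line has inner product at least $\mu\|\Delta\|^2$ with $\Delta$. The second and third lines each have norm at most $\frac\mu4(\delta+\|\Delta\|)$, by the bounds in (8) on $J$ and $A$, respectively. Thus

$$\langle F(x,w),\Delta\rangle\ge\mu\|\Delta\|^2-\tfrac\mu2(\delta+\|\Delta\|)\|\Delta\|,$$

which is (9). ∎

### B.3 Proof of Lemma 3.3

Write $\|X\|_k=(\mathbb E_k\|X\|^2)^{1/2}$. If a lift $Q$ is conditionally independent of $X$, averaging over $Q$ first and using (7) gives

$$\mathbb E_k[QX]=\mathbb E_kX,\qquad \|QX\|_k\le\sqrt\omega\,\|X\|_k.$$

Since $Z^\star$ is bounded and $\mathbb E\|d^k\|^2<\infty$, the inputs $Q_iZ^k$ and $Q_jZ^k$ are square-integrable. Apply the rule above and Assumption 3.2 to each term of (4), working from left to right. For the only term with two lifts,

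$$\mathbb E_k[Q_o\widehat HQ_iZ^k]=\mathbb E_k[\widehat HQ_iZ^k]=HZ^k,\qquad \|Q_o\widehat HQ_iZ^k\|_k\le\omega\sqrt{B_H}\,\|Z^k\|.$$

Every other term contains at most one lift. Hence $\mathbb E_kG^k=F(x^k,w^k)$, and the triangle inequality gives

$$\|G^k\|_k\le\omega\big(\sigma_g+\sigma_y+\sigma_x+T(x^k,w^k)\big),$$

where $B=\sqrt{B_H}+\sqrt{B_J}$ and

$$T(x,w):=\|\nabla_Yg\|+\|\nabla_Yf\|+\|h-\nabla_xf\|+B\|Z\|.$$

The function $T(x,\cdot)$ is Lipschitz with constant $c_1=L_{g,1}+2L_{f,1}+1+B$. At $w^\star(x)$ we have $\nabla_Yg=0$ and $h-\nabla_xf=-JZ^\star$. Therefore $\|G^k\|_k\le\omega(c_0+c_1\|d^k\|)$, where

$$c_0=\sigma_g+\sigma_y+\sigma_x+L_{f,0}+(L_{g,1}+B)L_{f,0}/\mu_g.$$

By Cauchy–Schwarz, (10) holds with $M=c_0^2+c_1^2\ge1$. ∎

### B.4 Proof of Theorem 3.1

**Weakly coupled problems.** Assume (8), and let the positive stepsizes satisfy

$$\mu\beta\ge5\alpha,\qquad 2M\omega^2\beta^2\le\alpha. \tag{14}$$

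These conditions imply $50\alpha^2\le2\beta^2\le\alpha$, so $\alpha\le1/6$. Define

$$\Psi_k:=2\big(\Phi(x^k)-\Phi^\star\big)+\|d^k\|^2\ \ge0,$$

and drop the index $k$ from $h,d,G$. By Lemma 3.2, $\nabla\Phi$ is 1-Lipschitz. Since $h-\nabla\Phi(x^k)$ is a block of $d$,

$$\begin{aligned}
2\Phi(x^{k+1})-2\Phi(x^k)&\le-2\alpha\langle\nabla\Phi(x^k),h\rangle+\alpha^2\|h\|^2\\
&\le\alpha\big(\|d\|^2-\|\nabla\Phi(x^k)\|^2-\|h\|^2\big)+\alpha^2\|h\|^2.
\end{aligned} \tag{15}$$

Next, $d^{k+1}=d-\beta G-v$, where $v=w^\star(x^{k+1})-w^\star(x^k)$. Lemma 3.2 gives $\|v\|\le\alpha\|h\|$, so

$$\|d^{k+1}\|^2\le\|d\|^2-2\beta\langle G,d\rangle+2\alpha\|h\|\|d\|+2\beta^2\|G\|^2+2\alpha^2\|h\|^2. \tag{16}$$

Add (15) and (16). The terms containing $\|h\|$ sum to

$$\alpha\big(2\|h\|\|d\|-(1-3\alpha)\|h\|^2\big)\le\alpha\big(2\|h\|\|d\|-\tfrac12\|h\|^2\big)\le2\alpha\|d\|^2.$$

On every sample path, therefore,

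$$\Psi_{k+1}+\alpha\|\nabla\Phi(x^k)\|^2\le\Psi_k+3\alpha\|d\|^2-2\beta\langle G,d\rangle+2\beta^2\|G\|^2. \tag{17}$$

Suppose $\mathbb E\Psi_k<\infty$, as holds for $k=0$. By (9) with $x'=x=x^k$, (10), and (14),

$$2\beta\,\mathbb E_k\langle G,d\rangle\ge5\alpha\|d\|^2,\qquad 2\beta^2\,\mathbb E_k\|G\|^2\le\alpha\|d\|^2+2M\omega^2\beta^2.$$

Taking expectations in (17) gives

$$\mathbb E\Psi_{k+1}+\alpha\,\mathbb E\big[\|\nabla\Phi(x^k)\|^2+\|d^k\|^2\big]\le\mathbb E\Psi_k+2M\omega^2\beta^2.$$

In particular $\mathbb E\Psi_{k+1}<\infty$, so the inequality holds for all $k$ by induction. Summing it yields

$$\alpha\sum_{k=0}^{K-1}\mathbb E\big[\|\nabla\Phi(x^k)\|^2+\|d^k\|^2\big]\le\mathbb E\Psi_0+2KM\omega^2\beta^2. \tag{18}$$

**General problems.** Apply Lemma 3.1 with $a=\mu/(4A)$ and $b=\mu/(4L_{g,1})\le1$. The rescaled problem is weakly coupled; let $M$ and $\Psi_0$ refer to it. Its stepsizes are $\alpha/s$ and $\beta=\tau\alpha$, where $s=ab^2$. Conditions (14) become

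$$\tau\ge\frac5{\mu s}=\frac{320AL_{g,1}^2}{\mu^4},\qquad \alpha\le\frac{\bar\alpha}{\omega^2}\quad\text{with }\bar\alpha:=\frac1{2Ms\tau^2}.$$

Rescaling multiplies the hypergradient and each block of $d^k$ by a factor of at least $m=\min\{1,ab\}$. Hence (18) for the rescaled run implies (11) for the original run, with

$$C_0=\frac{s\,(1+\mathbb E\Psi_0)}{m^2},\qquad C_1=\frac{2Ms\tau^2}{m^2}.$$

Here $\mathbb E\Psi_0$ may be replaced by its upper bound from Assumption 3.3. None of these constants depends on $\omega$, the ranks, $\alpha$, or $K$. Dividing (11) by $K\alpha$ gives (12). ∎

## C DEPENDENCE ON THE CONDITION NUMBER

Let $\mu_g\to0$ with all other bounds fixed, so that the condition number $\kappa$ has order $1/\mu$. The definitions in Lemma B.11 of the source paper then give bounds of orders $\kappa^4,\kappa,\kappa^9,\kappa^9$ for $\tau,C_0,C_1,1/\bar\alpha$, respectively. Our argument matches or improves these orders once we use that the $h$-block contracts at rate $1$.

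**Proposition C.1.** *In this regime, (11) and (12) hold with $\tau=\mathcal O(\kappa^4)$, $C_0=\mathcal O(\kappa)$, $C_1=\mathcal O(\kappa^9)$, and $1/\bar\alpha=\mathcal O(\kappa^5)$.*

*Proof.* Apply Lemma 3.1 with $a=\mu/(4A)$, which is at most one for small $\mu$, and $b=\sqrt\mu/(4\max\{1,L_{g,1}\})$. In the new units, $\tilde A=\mu/4$ and $\|\tilde J\|\le\sqrt\mu/4$. Work in these units and define

$$N(w)^2:=\mu\|Y\|^2+\mu\|Z\|^2+\|h\|^2\ \ge\ \mu\|w\|^2.$$

The first line of (13) has inner product at least $N(\Delta)^2$ with $\Delta$. For the other two lines, the absolute inner products are at most

$$\tfrac{\sqrt\mu}4\big(\delta\|Y-Y'\|+\|Z-Z'\|\|h-h'\|\big)\qquad\text{and}\qquad\tfrac\mu4(\delta+\|\Delta\|)\|\Delta\|.$$

Each is at most $\frac14N(\Delta)(\delta+N(\Delta))$. Thus

$$\langle F(x,w),\Delta\rangle\ge\tfrac12N(\Delta)\big(N(\Delta)-\delta\big).$$

The two substitutions after Lemma 3.2 show that $\langle F(x^k,w^k),d\rangle\ge N(d)^2/2$, that $N(v)\le\alpha\|h\|$, and that $\nabla\Phi$ is 1-Lipschitz.

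Now take $\Psi_k=2(\Phi(x^k)-\Phi^\star)+\mu\|d^k\|^2$ and assume (14). Inequality (15) holds with $N(d)$ in place of $\|d\|$. In the expansion of $\mu\|d^{k+1}\|^2$, use $\sqrt\mu\|v\|\le\alpha\|h\|$ and $\sqrt\mu\|d\|\le N(d)$. The step leading to (17) gives

$$\Psi_{k+1}+\alpha\|\nabla\Phi(x^k)\|^2\le\Psi_k+3\alpha N(d)^2-2\mu\beta\langle G,d\rangle+2\mu\beta^2\|G\|^2.$$

By (10) and (14), the last three terms have conditional mean at most $-\alpha N(d)^2+2\mu M\omega^2\beta^2$. Summing as before,

$$\alpha\sum_{k=0}^{K-1}\mathbb E\big[\|\nabla\Phi(x^k)\|^2+N(d^k)^2\big]\le\mathbb E\Psi_0+2K\mu M\omega^2\beta^2.$$

Since $a\le1$ and $b^2\le\mu$, the bracket is at least $a^2b^2$ times the bracket of (11) in the original units. Returning to those units gives (11) with

$$\tau=\frac5{\mu ab^2},\qquad\bar\alpha=\frac{\mu}{10M\tau},\qquad C_1=8AM\tau^2,$$

$$C_0=1+2\,\mathbb E[\Phi(x^0)-\Phi^\star]+4A\,\mathbb E\|d^0\|^2.$$

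Finally, $A=\mathcal O(\kappa)$ and $M=\mathcal O(1)$. For the latter, the rescaled value of $L_{f,0}/\mu_g$ is at most $L_{f,0}/(4L_{f,1})$, and no other bound in $c_0,c_1$ increases under this rescaling. The stated orders follow. ∎
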